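# Nonparametric Policies without the Curse of Dimensionality in Action-Concave Lipschitz MDPs with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imitation Learning, Nonparametric Methods, Sample Complexity, Log-Concave Measures.

## Summary

A policy that copies the action of a nearby demonstration needs a dataset that covers the state space. In dimension $d$ this takes exponentially many demonstrations. We show that $d^{\kappa}$ suffice, with $\kappa$ independent of the state and action dimensions, if demonstrations are combined with signed weights. We assume Lipschitz dynamics, a bounded convex action set, and a Lipschitz $Q^\star$ that is concave in the action. The initial state and the disturbances are observed and have known log-concave laws of bounded variance. The guarantees are in expectation, and lower bounds show how large $\kappa$ must be.

## Contribution(s)

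i) Under these assumptions, an algorithm that queries the expert at visited states needs $d^{\kappa}$ queries. At fixed small accuracy, the optimal exponent is $\kappa=L_f^{\Theta(H)}$, where $L_f\ge5$ is the Lipschitz constant of the dynamics and $H$ is the effective horizon.
**Context:** Guarantees for nonparametric policies have rested on covering numbers (NPP; Pan et al., 2026). Our dynamics may be nonlinear, unstable and stochastic, and the expert may be discontinuous.

ii) If the reward is Lipschitz, $\gamma L_f<1$ and the return is concave in the action sequence, then offline trajectories of any demonstrator suffice. The optimal exponent at small accuracy $\varepsilon$ falls to $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.
**Context:** The upper bound covers input-constrained linear systems with convex Lipschitz costs and $\gamma L_f<1$.

iii) Every log-concave law on $\mathbb R^d$ is the image of a standard Gaussian under a map whose Jacobian has mean squared Frobenius norm at most twice the variance of the law.
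**Context:** Caffarelli (2000) and Kim & Milman (2012) bound the Jacobian pointwise, under strong log-concavity.

iv) Exponentially many demonstrations are needed without concavity, without log-concavity, or if the policy only forms convex combinations of stored actions.
**Context:** The last case includes the policy of NPP.

## Abstract

We study how many expert demonstrations are needed to control a $d$-dimensional system with a bounded convex action set. The initial state and the disturbances are observed and have known log-concave laws of bounded variance. Suppose that the dynamics are $L_f$-Lipschitz and that $Q^\star$ is Lipschitz and concave in the action. We construct a nonparametric policy that attains any fixed expected suboptimality from a number of interactive expert queries polynomial in $d$, whatever the action dimension. For $L_f\ge5$ and fixed small accuracy, the optimal degree of this polynomial is $L_f^{\Theta(H)}$, where $H$ is the effective horizon. If instead the reward is Lipschitz, $\gamma L_f<1$ and the return is concave in the action sequence, offline data suffice to match any demonstrator. The optimal degree is then $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ at small per-step accuracy $\varepsilon$. The proofs rest on a dimension-free Sobolev bound for the transport of a Gaussian onto an arbitrary log-concave law.

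## 1 Introduction

The paper *Nonparametric Policy Improvement in Continuous Action Spaces via Expert Demonstrations*, cited here as NPP, builds a controller directly from expert data. It assumes that $Q^\star$ is $L$-Lipschitz and does not assume that the expert is continuous. An optimal action at $s'$ is then worth at least $V^\star(s')-L\|s-s'\|$ at $s$. The policy plays the stored action for which this cone is highest.

The method needs a stored state close to the current one, so its cost grows exponentially with the dimension. In NPP, the stopping certificate is not reached on a twelve-dimensional linear system. Pan et al. (2026) use more than $350{,}000$ trajectories in dimension six. Both papers leave high-dimensional and stochastic systems open.

We show that the cones remain useful when no stored state is anywhere near $s$. Suppose that $Q^\star$ is concave in the action. Then the average of the expert's actions over a random neighbor $s'$ of $s$ is worth at least the average of the cones. For a suitable choice of neighbor, this average action is close to a low-degree polynomial, however irregular the expert is. A polynomial can be estimated from distant demonstrations.

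The main difficulty is to choose the neighbor. It must be close to $s$, it must have the same law as $s$, and averaging over it must be nearly a low-rank operation. We obtain all three by writing the state as a function of Gaussian variables and perturbing those variables.

**Contributions:** Section 2 gives the precise assumptions, and Section 6 discusses earlier work.

- *Gaussian coordinates:* Every log-concave law has a Gaussian representation that is stable under perturbation, with no dependence on $d$ (Theorem 3.1).
- *Polynomial sample complexity:* We give an interactive algorithm for action-concave $Q^\star$ (Theorem 4.1) and an offline one for concave returns (Theorem 4.2).
- *Lower bounds:* The offline exponent is optimal up to a constant factor. The same holds for the logarithm of the interactive exponent, at fixed small accuracy and $L_f\ge5$ (Theorem 5.1).

## 2 Problem setup

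States lie in $\mathbb R^d$. The action set $\mathcal A$ is a known closed convex subset of the unit ball of $\mathbb R^m$. Norms are Euclidean, and $c,C$ denote positive universal constants. The system evolves as
$$s_0=w_0\sim\rho,\qquad s_{t+1}=f(s_t,a_t)+w_{t+1},\qquad w_1,w_2,\ldots\sim\nu,$$
with independent $w_t$. The deterministic setting of NPP is the case $\nu=\delta_0$.

Fix $\gamma\in[1/2,1)$, and let $H=1/(1-\gamma)$ and $J(\pi)=\mathbb E\sum_t\gamma^tr(s_t,a_t)$. Policies may be randomized and may depend on the history, but they do not observe rewards. Lipschitz constants of functions of $(s,a)$ refer to the distance $\|s-s'\|+\|a-a'\|$.

A law is *log-concave* if it has a density $e^{-\varphi}$, with $\varphi$ convex and possibly infinite, on some affine subspace. Gaussians, uniform laws on convex bodies and point masses are examples. For $X\sim\mu$ we write $\operatorname{Var}(\mu)=\mathbb E\|X-\mathbb EX\|^2$.

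**Assumption 2.1** (Log-concave randomness). The laws $\rho$ and $\nu$ are known, log-concave, and have variance at most $1$. The vector $w_t$ is observed together with $s_t$.

The variance bound fixes the unit of length. Observing $w_t$ is automatic if the system is deterministic or $f$ is known.

**Additional assumptions** We use one of two forms of concavity.

**Assumption 2.2** (Concave $Q^\star$). The map $f$ is $L_f$-Lipschitz and $r$ is bounded and continuous. The function $Q^\star$ is $L$-Lipschitz, and $Q^\star(s,\cdot)$ is concave for each $s$. The expert $\pi^\star$ is any measurable maximizer of $Q^\star$.

No stability is required. Concavity in the action is built into several common architectures for continuous control (Gu et al., 2016; Amos et al., 2017).

**Assumption 2.3** (Concave returns). The maps $f$ and $r$ are $L_f$- and $L_r$-Lipschitz with $\gamma L_f<1$, and $L=L_r/(1-\gamma L_f)$. The return $R(\mathbf w,\mathbf a)=\sum_t\gamma^tr(s_t,a_t)$ is concave in the action sequence $\mathbf a$ whenever $\sum_t\gamma^t\|w_t\|<\infty$. The expert is any policy.

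The return is concave, for example, when $f$ is affine and $r$ is concave.

**Definition 2.4** (Accuracy). A *label* is a state together with the expert's action there. A learner is *$\varepsilon$-accurate* if its output $\pi$ satisfies
$$J(\text{expert})-\mathbb E\,J(\pi)\le\varepsilon LH,$$
where the expectation is over the data.

Thus $\varepsilon L$ is the average loss per step. We measure cost by the number $N$ of labels.

## 3 Nonparametric policies

**Gaussian coordinates** We use standard facts about Hermite expansions (O'Donnell, 2014, Chapter 11). Let $z\sim N(0,I_D)$, and let $\phi_\omega$, $\omega\in\mathbb N^D$, be the orthonormal Hermite polynomials. For a square-integrable vector-valued $h$, write $\|h\|_2^2=\mathbb E\|h(z)\|^2$, and let $h^{(j)}$ be its component of degree $j$. Its *energy* is
$$\mathcal E(h)=\Big(\sum_j j\,\|h^{(j)}\|_2^2\Big)^{1/2}.$$
For $h$ in the Gaussian Sobolev space, $\mathcal E(h)^2=\mathbb E\|\nabla h(z)\|_F^2$.

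For $\tau\in(0,1)$, a *$\tau$-correlated copy* of $z$ is $z'=\tau z+\sqrt{1-\tau^2}\,\xi$, with $\xi$ an independent standard Gaussian. Then
$$U_\tau h(z):=\mathbb E[h(z')\mid z]=\sum_j\tau^jh^{(j)}(z),$$
and
$$\frac{\mathbb E\|h(z)-h(z')\|^2}{2(1-\tau)}=\sum_j\frac{1-\tau^j}{1-\tau}\|h^{(j)}\|_2^2\ \nearrow\ \mathcal E(h)^2\quad\text{as }\tau\nearrow1.\tag{1}$$

**Theorem 3.1** (Gaussian coordinates). *Every log-concave law $\mu$ on $\mathbb R^d$ is the law of $\Phi(g)$, with $g\sim N(0,I_d)$, for some $\Phi:\mathbb R^d\to\mathbb R^d$ such that*
$$\mathcal E(\Phi)^2\le2\operatorname{Var}(\mu).$$

*Proof.* See Supplementary Material A.1. □

A Lipschitz $\Phi$ need not exist, since log-concave laws can have exponential tails.

Let $\Phi_t$ be this map for the law of $w_t$. On observing $w_t$, the agent draws $g_t$ from the conditional law of $g$ given $\Phi_t(g)=w_t$. The $g_t$ are then independent standard Gaussians, and $w_t=\Phi_t(g_t)$. We call $z_t=(g_0,\ldots,g_t)$ the *code* of the history. For nondegenerate Gaussian laws, one can encode by whitening.

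**Definition 3.2** (Superposition rule). Given pairs $(z^i,a^i)_{i=1}^n$ of codes and actions, and parameters $\tau$ and $k$, set
$$\pi(z)=\Pi_{\mathcal A}\Big(\frac1n\sum_{i=1}^nK(z,z^i)\,a^i\Big),\qquad K(z,z')=\sum_{|\omega|\le k}\tau^{|\omega|}\phi_\omega(z)\phi_\omega(z').$$
Here $\Pi_{\mathcal A}$ is the Euclidean projection onto $\mathcal A$.

The weights can be negative. The rule uses neither value labels nor the constant $L$.

**Lemma 3.3** (Estimation). *Let the pairs be i.i.d., with $z^i\sim N(0,I_D)$ and $a^i\in\mathcal A$. Put $e(z)=\mathbb E[a^i\mid z^i=z]$ and $M=\binom{D+k}{k}$. Then*
$$\mathbb E\|\pi-U_\tau e\|_2\le\tau^k+\sqrt{M/n},\qquad \mathbb E\,\mathcal E(\pi)\le\sqrt k\,\big(1+\sqrt{M/n}\big).$$

*Proof.* See Supplementary Material A.2. □

**Policy evaluation** The next bound replaces the highest cone by an average of cones.

**Theorem 3.4** (Policy evaluation). *Suppose Assumption 2.2 holds. Let the state $s=s(z)$ be a square-integrable function of $z\sim N(0,I_D)$. Build $\pi$ from $n$ independent codes with labels $a^i=\pi^\star(s(z^i))$. Then, for a fresh code $z$,*
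$$\mathbb E\big[V^\star(s(z))-Q^\star(s(z),\pi(z))\big]\le L\Big(\sqrt{2(1-\tau)}\,\mathcal E(s)+\tau^k+\sqrt{M/n}\Big).$$

*Proof.* See Supplementary Material A.3. □

The dimension enters only through $M\le(D+1)^k$.

## 4 Algorithm

After one step the law of the state need no longer be log-concave. However, Theorem 3.4 only needs the state to have bounded energy. By Lemma 3.3, the learned actions preserve this property, even if the expert's actions do not. We therefore train one step at a time on the learner's own states, as in the forward training of Ross & Bagnell (2010).

For $\varepsilon\in(0,1/2]$, put
$$\eta=\varepsilon/5,\qquad T=\lceil H\log(1/\eta)\rceil.$$

> **Algorithm 1: Superposition of demonstrations**
>
> **Input:** $\varepsilon$, $\gamma$, $L_f$. Set $B_0=2$.
>
> **For** $t=0,\ldots,T-1$:
> 1. Set $\tau_t=1-\eta^2/(2B_t^2)$, $\ k_t=\lceil2B_t^2\eta^{-2}\log(1/\eta)\rceil$ and $n_t=\big\lceil\eta^{-2}\binom{d(t+1)+k_t}{k_t}\big\rceil$.
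> 2. Run $\pi_0,\ldots,\pi_{t-1}$ in $n_t$ fresh episodes. In each, record $z_t$ and query $\pi^\star(s_t)$.
> 3. Let $\pi_t$ be the superposition rule for these pairs, with parameters $\tau_t,k_t$.
> 4. Set $B_{t+1}=L_f(B_t+2\sqrt{k_t})+2$.
>
> **Output:** the policy that plays $\pi_t(z_t)$ for $t<T$ and a fixed action afterwards.

**Guarantees** Neither of the following bounds depends on the action dimension.

**Theorem 4.1** (Concave $Q^\star$). *Under Assumptions 2.1 and 2.2, Algorithm 1 is $\varepsilon$-accurate. It uses*
$$N\le26\,T\varepsilon^{-2}(dT+1)^{k}\ \text{ labels},\qquad k=\big(75(1+L_f)/\varepsilon^2\big)^{2T}.$$

*Proof.* See Supplementary Material A.4. □

When returns are concave, we can average whole trajectories at once. This removes both the interaction and the growth of the degree.

**Theorem 4.2** (Concave returns). *Suppose Assumptions 2.1 and 2.3 hold. Set*
$$\tau=1-\eta^2/8,\qquad k=\lceil200\,\varepsilon^{-2}\log(5/\varepsilon)\rceil,\qquad n=\Big\lceil\eta^{-2}\tbinom{dT+k}{k}\Big\rceil.$$
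*From $n$ independent expert trajectories of length $T$, let $\pi_t$ be the superposition rule for the pairs $(z_t^i,a_t^i)$. Play $\pi_t(z_t)$ for $t<T$ and a fixed action in $\mathcal A$ afterwards. This learner is $\varepsilon$-accurate and uses $N\le26\,T\varepsilon^{-2}(dT+1)^k$ labels.*

*Proof.* See Supplementary Material A.5. □

At fixed accuracy, this bound is polynomial in both the dimension and the horizon.

Log-concavity is used only through $\mathcal E(\Phi_t)^2\le2$. Both theorems therefore also apply to the uniform law on the unit sphere for $d\ge3$, where $\Phi(g)=g/\|g\|$ has squared energy $(d-1)/(d-2)$.

**Policy improvement** Without action constraints, an extra demonstration never hurts on average, from any initial state.

**Proposition 4.3.** *In Theorem 4.2, suppose that the conditions on $f$, $r$ and $R$ hold for all actions in $\mathbb R^m$, and omit the projection. Fix $\tau$, $k$, $T$, a sequence $\mathbf w$ with $\sum_t\gamma^t\|w_t\|<\infty$, and its code. Then the return on $\mathbf w$, averaged over the data, is nondecreasing in $n$.*

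*Proof.* See Supplementary Material A.5. □

## 5 Lower bounds

In this section the learner knows everything except the reward and the expert, and the expert is optimal. The learner chooses $N$ states adaptively and receives $\pi^\star(s)$ and $V^\star(s)$ at each. It then outputs any policy. This model contains both algorithms above and the value-labelled data of NPP.

**Theorem 5.1** (The exponents are necessary). *There is a universal $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*i) Let $L_f\ge5$ and $\ell=\lfloor\frac14H\log(1/\varepsilon)\rfloor$, and let $d$ be large enough in terms of $L_f,H,\varepsilon$. A learner that is $\varepsilon$-accurate on all deterministic MDPs satisfying Assumptions 2.1 and 2.2, with $L=1$ and $m=d$, needs*
$$N\ge d^{\,L_f^{\ell}/5}.$$

*ii) Let $d\ge\varepsilon^{-9}$ and $f\equiv0$, and let $\rho=\nu$ be any centered log-concave law with covariance $I/d$. For some $m=O(\varepsilon^{-2}d\log d)$, a learner that is $\varepsilon$-accurate on all such MDPs satisfying Assumption 2.3 with $L=1$ needs*
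$$N\ge d^{\,c\,\varepsilon^{-2}\log(1/\varepsilon)}.$$

*Proof.* See Supplementary Material A.6. □

Let $N^\star(d)$ be the optimal number of labels, in the worst case over all action dimensions, and let $\kappa=\limsup_{d\to\infty}\log N^\star(d)/\log d$. For $\varepsilon\le\varepsilon_0$, the upper and lower bounds give:

| Setting | Optimal exponent |
|---|---|
| Assumptions 2.1 and 2.2, $L_f\ge5$, fixed $\varepsilon$ | $\log\kappa=\Theta(H\log L_f)$ |
| Assumptions 2.1 and 2.2, $L_f\ge1/\varepsilon$ | $\log\kappa=\Theta(H\log(1/\varepsilon)\log L_f)$ |
| Assumptions 2.1 and 2.3 | $\kappa=\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |

The constants in the first row depend on $\varepsilon$. The others are universal.

**Proposition 5.2** (Exponential barriers). *In each case below, $L=1$.*

*i) (Convex weights) There is a deterministic MDP satisfying Assumptions 2.1 and 2.2 with $L_f=1$ on which every policy acting in the convex hull of $N$ stored actions loses at least $H\big(\frac d{d+1}-\sqrt{2\log N/d}\big)$.*

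*ii) (No concavity) If concavity is dropped from Assumption 2.2, accuracy $\varepsilon<1/8$ needs $N>2^{d-2}$.*

*iii) (No log-concavity) If log-concavity is dropped from Assumption 2.1, accuracy $\varepsilon<1/8$ needs $N>2^{d-1}$.*

*iv) (Statewise certificates) Let $\rho$ be uniform on the unit ball. For any $N$ states, there are two MDPs satisfying Assumptions 2.1–2.3 with the same expert actions and values at those states, and with the following property. At each state outside a set of $\rho$-measure at most $N2^{-d}$, every action distribution has $\mathbb E[V^\star-Q^\star]\ge1/2$ in one of the two.*

*Proof.* See Supplementary Material A.7. □

Part iv) explains why our guarantees are averages. Certifying most individual states against every MDP consistent with the data still takes exponentially many labels.

## 6 Related Work

**Nonparametric Policies.** The cone bound and the Lipschitz assumption on $Q^\star$ are taken from NPP. Pan et al. (2026) extend that framework to non-expert data, with sample complexity given by a covering number. Those works seek statewise guarantees and assume no concavity. Their policies play stored actions, so Proposition 5.2 i) shows that they need exponentially many labels even under our assumptions and our averaged criterion.

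**Imitation Learning.** Simchowitz et al. (2025) and Zhang et al. (2025) study how regression error on the expert's data is amplified over time. Our question is how to get small error in high dimension when the expert cannot be regressed at all. Viano et al. (2026) work with a class containing the expert's value function. Our class has sup-norm metric entropy exponential in $d$, as the rewards in Proposition 5.2 iii) show, so bounds based on that entropy are exponential. Smoothing the expert appears in Pfrommer et al. (2024). Resampling a nearby state with the same law appears in the analysis of Block et al. (2023).

**Low-Degree Learning.** The estimator in Definition 3.2 is a damped form of the low-degree algorithm (Linial et al., 1993; Klivans et al., 2008). Bizeul & Klartag (2025) obtain polynomial sample complexity for scalar Lipschitz regression under log-concave laws that have a Gaussian rate of polynomial approximation. Our targets are vector-valued and discontinuous, and later state laws are generated by the learned controller. The transport map lets us avoid any hypothesis on polynomial approximation.

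**Transport of Log-Concave Laws.** The flow in A.1 is a reparametrization of that of Kim & Milman (2012). The martingale there is the stochastic localization of Eldan (2013). Mikulincer & Shenfeld (2021) bound, in expectation and up to logarithms of $d$, the operator norm of the derivative of a transport from Wiener space. Klartag & Lehec (2025) bound the Frobenius norm of a related Jacobian for isotropic laws, which suggested our choice of norm. To our knowledge, the bound in Theorem 3.1 is new. It does not use the recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026).

## 7 Conclusion

With concavity in the action and known, observed log-concave randomness, a Lipschitz system can be controlled from a number of demonstrations polynomial in its dimension. The exponents are large, so the bounds improve on covering only in high dimension. Theorem 5.1 shows that large exponents are unavoidable for these classes.

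Our results count labels and make no claim about the cost of computing codes for general laws. We leave open the case of unknown laws, the optimal exponent for jointly concave rewards, and the exact dependence of Theorem 4.1 on $\varepsilon$ when $L_f$ is small.

# Supplementary Materials

## A Proofs

We use the following classical facts.

- **Brascamp & Lieb (1976).** If $\mu$ is log-concave and $t>0$, a probability law proportional to $e^{\langle\theta,x\rangle-t\|x\|^2/2}\mu(dx)$ has covariance at most $I/t$.
- **Borell (1974).** For log-concave $X$, any seminorm and $p\ge2$, $(\mathbb E\|X\|^p)^{1/p}\le Cp\,(\mathbb E\|X\|^2)^{1/2}$.
- **Johnson & Lindenstrauss (1984), Gaussian form.** Let $\Gamma$ have $m$ rows and i.i.d. $N(0,1/m)$ entries. For unit vectors $v,v'$ and $\alpha\in(0,1)$,
$$\mathbb P\big(|\langle\Gamma v,\Gamma v'\rangle-\langle v,v'\rangle|>\alpha\big)\le4e^{-cm\alpha^2}.$$
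Hence any $n$ points have a linear image in dimension $O(\log n)$ that multiplies each distance by a factor in $[1,2]$.
- **Kirszbraun (1934).** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.
- **Nets and caps.** The unit ball and sphere of $\mathbb R^d$ have $\delta$-nets of size at most $(1+2/\delta)^d$. A uniform unit vector $u$ satisfies $\mathbb Ee^{\langle u,x\rangle}\le e^{\|x\|^2/(2d)}$.

### A.1 Proof of Theorem 3.1

Assume first that $X\sim\mu$ is bounded.

*Step 1: the flow.* Let $Z_u=uX+G$ for $u\ge0$, where $G$ is an independent standard Gaussian. Given $Z_u=z$, the law of $X$ is proportional to $e^{u\langle z,x\rangle-u^2\|x\|^2/2}\mu(dx)$. Let $b(u,z)$ and $\Sigma(u,z)$ be its mean and covariance. Both are smooth and bounded, and
$$\nabla_zb=u\Sigma,\qquad 0\preceq\Sigma\preceq u^{-2}I,$$
where the last bound is Brascamp–Lieb.

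Fix $\bar u>0$, and let $\Psi_u$ be the flow of $\dot z=b(u,z)$ from time $u$ to time $\bar u$. It satisfies $\partial_u\Psi_u+(\nabla\Psi_u)b=0$. For smooth compactly supported $\varphi$,
$$\frac d{du}\mathbb E\varphi(\Psi_u(Z_u))=\mathbb E\big\langle\nabla(\varphi\circ\Psi_u)(Z_u),\,X-b(u,Z_u)\big\rangle=0.$$
So $\Psi_0(G)$ has the law of $Z_{\bar u}$. Since $\bar u$ is arbitrary, the solution $z_u$ started at a standard Gaussian $g$ has the law of $Z_u$ for every $u$. The smooth Lipschitz map $\Phi=\Psi_0/\bar u$ sends the Gaussian to the law of $X+G/\bar u$.

*Step 2: a Lyapunov function for the Jacobian.* Fix $g$, and write $\Sigma=\Sigma(u,z_u)$ and $W_u=\nabla\Psi_u(z_u)$. Then $W_{\bar u}=I$ and $dW_u/du=-uW_u\Sigma$. Since $\|u\Sigma\|_{\rm op}\le1/u$, Grönwall's inequality gives $\|W_u\|_{\rm op}\le\bar u/u$.

Put $t=u^2$ and $P=W_u^\top W_u/\bar u^2$. Then
$$0\preceq P\preceq I/t,\qquad \frac{dP}{dt}=-\tfrac12(\Sigma P+P\Sigma).$$
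Define $\Lambda(t)=\operatorname{tr}P+\frac t2\operatorname{tr}P^2$. Because $tP^2\preceq P$ and $\Sigma\succeq0$,
$$\begin{aligned}
-\Lambda'(t)&=\operatorname{tr}(\Sigma P)+t\operatorname{tr}(\Sigma P^2)-\tfrac12\operatorname{tr}P^2\\
&\le2\operatorname{tr}(\Sigma P)-\tfrac12\operatorname{tr}P^2\\
&=2\operatorname{tr}\Sigma^2-\tfrac12\|P-2\Sigma\|_F^2\ \le\ 2\operatorname{tr}\Sigma^2 .
\end{aligned}$$
At the endpoints, $\Lambda(0)=\|\nabla\Phi(g)\|_F^2$ and $\Lambda(\bar u^2)=3d/(2\bar u^2)$. Integrating, and averaging over $g$ using Step 1, gives
$$\mathcal E(\Phi)^2\le\frac{3d}{2\bar u^2}+2\int_0^\infty\mathbb E\operatorname{tr}\Sigma(\sqrt t,Z_{\sqrt t})^2\,dt.\tag{2}$$

*Step 3: the integral is at most $\operatorname{Var}(\mu)$.* Let $\theta_t=tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Given $(\theta_{t'})_{t'\le t}$, the law of $X$ is proportional to $e^{\langle\theta_t,x\rangle-t\|x\|^2/2}\mu(dx)$. Its mean $Y_t$ is a bounded martingale. It is also a smooth function of $(t,\theta_t)$, with gradient $\Sigma(\sqrt t,\theta_t/\sqrt t)$ in $\theta_t$. Computing its quadratic variation by Itô's formula,
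$$\int_0^{t_1}\mathbb E\operatorname{tr}\Sigma(\sqrt t,\theta_t/\sqrt t)^2\,dt=\mathbb E\|Y_{t_1}-Y_0\|^2\le\operatorname{Var}(\mu)$$
for all $t_1$. Since $\theta_t/\sqrt t$ has the law of $Z_{\sqrt t}$, this bounds the integral in (2).

*Step 4: the limit.* For general $\mu$, let $\mu_j$ be $\mu$ conditioned on the ball of radius $j$, for large $j$. This law is log-concave. Apply the above with $\bar u=j$ to obtain maps $\Phi_j$. They are bounded in $L^2$, their laws converge to $\mu$, and $\limsup_j\mathcal E(\Phi_j)^2\le2\operatorname{Var}(\mu)$.

The part of $\Phi_j$ above degree $k$ has squared norm at most $\mathcal E(\Phi_j)^2/k$. The remaining part lies in a finite-dimensional space. So a subsequence converges in $L^2$. Its limit has law $\mu$, and satisfies the energy bound by Fatou's lemma. □

### A.2 Proof of Lemma 3.3

Let $\tilde\pi$ be the sum before projection. For $|\omega|\le k$, its coefficient on $\phi_\omega$ is $\tau^{|\omega|}\frac1n\sum_i\phi_\omega(z^i)a^i$. This is an unbiased estimate of the corresponding coefficient of
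$$p=\sum_{j\le k}\tau^je^{(j)}.$$
Its total variance is at most $1/n$, because $\|a^i\|\le1$. Hence $\mathbb E\|\tilde\pi-p\|_2^2\le M/n$. Since $\|e\|_2\le1$, we also have $\|p\|_2\le1$ and $\|p-U_\tau e\|_2\le\tau^k$.

By convexity, $U_\tau e$ takes values in $\mathcal A$. Projection therefore does not increase the distance to it, which gives the first bound.

Projection is $1$-Lipschitz, so (1) gives $\mathcal E(\pi)\le\mathcal E(\tilde\pi)\le\sqrt k\,\|\tilde\pi\|_2$. This gives the second bound. □

### A.3 Proof of Theorem 3.4

Here $e(z)=\pi^\star(s(z))$. Let $z'$ be a $\tau$-correlated copy of $z$. By concavity and then the Lipschitz property,
$$\begin{aligned}
Q^\star(s(z),U_\tau e(z))&\ge\mathbb E\big[Q^\star(s(z),e(z'))\mid z\big]\\
&\ge\mathbb E\big[V^\star(s(z'))-L\|s(z)-s(z')\|\ \big|\ z\big].
\end{aligned}$$
Take expectations. The states $s(z)$ and $s(z')$ have the same law, and (1) gives $\mathbb E\|s(z)-s(z')\|\le\sqrt{2(1-\tau)}\,\mathcal E(s)$. Replacing $U_\tau e$ by $\pi$ costs at most $L\,\mathbb E\|\pi-U_\tau e\|_2$, which Lemma 3.3 bounds. □

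### A.4 Proof of Theorem 4.1

*Energy.* Given the data of rounds before $t$, the state $s_t$ is a fixed function of $z_t$, and the pairs of round $t$ are i.i.d. We claim that $\mathbb E\,\mathcal E(s_t)\le B_t$.

For $t=0$ this follows from Theorem 3.1. Next, $s_{t+1}=f(s_t,\pi_t)+\Phi_{t+1}(g_{t+1})$. By (1) and the triangle inequality in $L^2$,
$$\mathcal E(s_{t+1})\le L_f\big(\mathcal E(s_t)+\mathcal E(\pi_t)\big)+\sqrt2.$$
Lemma 3.3 gives $\mathbb E\,\mathcal E(\pi_t)\le2\sqrt{k_t}$, which completes the induction.

*Accuracy.* Apply Theorem 3.4 conditionally on the earlier rounds, and average. The parameters make each of its three terms at most $\eta$. So
$$\mathbb E[V^\star(s_t)-Q^\star(s_t,a_t)]\le3L\eta\qquad(t<T).$$
For $t\ge T$ the same quantity is at most $2L$, and $\gamma^T\le\eta$. The performance difference identity (Kakade & Langford, 2002), valid since $V^\star$ is bounded, gives
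$$J(\pi^\star)-\mathbb EJ(\pi)=\sum_t\gamma^t\,\mathbb E[V^\star(s_t)-Q^\star(s_t,a_t)]\le5\eta LH=\varepsilon LH.$$

*Number of labels.* Since $\eta\le1/10$ and $B_t\ge2$, we have $k_t\le B_t^2\eta^{-4}$ and $B_{t+1}\le3(1+L_f)\eta^{-2}B_t$. Therefore
$$k_t\le\big(3(1+L_f)\eta^{-2}\big)^{2(t+1)}\le k\qquad(t<T).$$
Finally, $\binom{D+k_t}{k_t}\le(D+1)^{k_t}$ gives $n_t\le26\varepsilon^{-2}(dT+1)^k$. □

### A.5 Proofs of Theorem 4.2 and Proposition 4.3

Unrolling the dynamics gives
$$\|s_t-s_t'\|+\|a_t-a_t'\|\le\sum_{j\le t}L_f^{t-j}\big(\|w_j-w_j'\|+\|a_j-a_j'\|\big).$$
Multiplying by $L_r\gamma^t$ and summing,
$$|R(\mathbf w,\mathbf a)-R(\mathbf w',\mathbf a')|\le L\sum_t\gamma^t\big(\|w_t-w_t'\|+\|a_t-a_t'\|\big).\tag{3}$$

Let $\mathbf g'$ be a $\tau$-correlated copy of the whole sequence $\mathbf g=(g_0,g_1,\ldots)$, and put $w_t'=\Phi_t(g_t')$. By (1) and Theorem 3.1, $\mathbb E\|w_t-w_t'\|\le2\sqrt{1-\tau}\le\eta$.

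Run the expert on $\mathbf w'$, with independent internal randomness, and call its actions $\mathbf a'$. The expert is causal, so $\mathbb E[a_t'\mid\mathbf g,\mathbf g']=e_t(z_t')$, where $e_t$ is the regression function of the training pairs at time $t$. Hence
$$\bar a_t:=\mathbb E[a_t'\mid\mathbf g]=U_\tau e_t(z_t).$$
In particular, $\bar a_t$ depends only on the code up to time $t$.

The function $R(\mathbf w,\cdot)$ is concave, and by (3) it is continuous in the norm $\sum_t\gamma^t\|a_t\|$. Conditional Jensen and (3) give
$$\mathbb ER(\mathbf w,\bar{\mathbf a})\ge\mathbb ER(\mathbf w,\mathbf a')\ge\mathbb ER(\mathbf w',\mathbf a')-\eta LH=J(\text{expert})-\eta LH.$$
By Lemma 3.3, the learned action is within $2\eta$ of $\bar a_t$ in expectation for $t<T$. Afterwards it is within $2$. By (3), this costs at most $LH(2\eta+2\gamma^T)\le4\eta LH$. The total loss is at most $\varepsilon LH$, and $N=nT$. This proves Theorem 4.2.

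For Proposition 4.3, the unprojected action sequence built from $n+1$ trajectories is the average of the $n+1$ sequences obtained by omitting one trajectory. Each of these is distributed as the sequence built from $n$ trajectories. Apply concavity of $R(\mathbf w,\cdot)$ and take expectations. □

### A.6 Proof of Theorem 5.1

Both constructions use dynamics that ignore the action, and take $\mathcal A$ to be the unit ball. The rewards satisfy $\max_ar(x,a)=0$ for all $x$. Thus $V^\star=0$ and $Q^\star=r$, and value labels carry no information.

**Lemma A.1.** *Let $0<\alpha\le1/2$. Let $\psi$ be a measurable map from $\mathbb R^d$ to a finite set $\mathcal V$ of unit vectors with nonnegative pairwise inner products, and let $m\ge C\alpha^{-2}\log(2|\mathcal V|)$. There is a prior on rewards and optimal experts with two properties.*

*(a) Each reward is $1$-Lipschitz, concave in $a$, has values in $[-2,0]$, and satisfies $\max_ar(x,a)=0$.*

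*(b) Let $s$ be a random state such that, almost surely,*
$$\langle\psi(s),\psi(x)\rangle\ge\alpha\quad\text{whenever }\|x-s\|\le\alpha.\tag{4}$$
*Put $\beta=\mathbb E\langle\psi(s),\psi(s')\rangle^2$ for an independent copy $s'$. Let $a$ be chosen from the answers to $N\le(\alpha/32)^2\beta^{-1/2}$ adaptive queries, from $s$, and from side information. Assume that $s$ and the side information are jointly independent of the instance and the queries. Then $\mathbb E\,r(s,a)\le-\alpha/16$.*

*Proof.* Let $\Gamma$ have $m$ rows and i.i.d. $N(0,1/m)$ entries, and put $F(x)=\frac12\Gamma\psi(x)$. Let $\mathcal G$ be the event that $\Gamma$ preserves all inner products in $\mathcal V$, including squared norms, to within $\alpha/2$. Then $\mathbb P(\mathcal G)\ge1/2$, and $\|F\|\le1$ on $\mathcal G$.

The prior draws $\Gamma$ conditioned on $\mathcal G$, and sets $\pi^\star=F$ and
$$r(x,a)=-\inf_\lambda\Big\{\int\|x-y\|\,\lambda(dy)+\Big\|a-\int F\,d\lambda\Big\|\Big\}.$$
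The infimum is over finitely supported probability measures. The expression in braces is $1$-Lipschitz in $(x,a)$ and jointly convex in $(a,\lambda)$. Taking $\lambda=\delta_x$ gives $-\|a-F(x)\|\le r(x,a)\le0$. This proves (a).

On $\mathcal G$, every $y$ satisfies $\|s-y\|+\langle F(s),F(y)\rangle\ge\alpha/8$. Indeed, if $\|s-y\|\le\alpha$, the inner product is at least $\alpha/8$ by (4). Otherwise it is at least $-\alpha/8$. Bounding the second norm in the definition of $r$ from below by an inner product with $F(s)$, we get
$$-r(s,a)\ge\alpha/8-\langle F(s),a\rangle.\tag{5}$$

To bound the last term, run the learner with unconditioned $\Gamma$, extending it arbitrarily to answers that cannot occur under the prior. Let $P$ be the projection onto the span of $\psi(x)$ over the queried states $x$. Orthonormalize these vectors in the order queried. By Gaussian conditioning, each new direction has a fresh $N(0,I/m)$ image, and $\Gamma$ keeps its original law on the orthogonal complement. Therefore
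$$\mathbb E\|\Gamma P\|_F^2\le N,\qquad \mathbb E|\langle\Gamma(I-P)\psi(s),a\rangle|\le m^{-1/2}.$$

The matrix $S=\mathbb E\,\psi(s)\psi(s)^\top$ satisfies $\|S\|_{\rm op}\le\|S\|_F=\sqrt\beta$. By independence, $\mathbb E\|\Gamma P\psi(s)\|^2\le N\sqrt\beta$. Hence
$$\mathbb E\big[|\langle F(s),a\rangle|\ \big|\ \mathcal G\big]\le\mathbb E|\langle\Gamma\psi(s),a\rangle|\le(N\sqrt\beta)^{1/2}+m^{-1/2}\le\alpha/16.$$
Together with (5), this proves (b). □

**Part i).** We build dynamics that raise the state to a tensor power at each step and compress it back into $\mathbb R^d$.

*Dynamics.* Let $d_0=\lfloor\sqrt d\rfloor$ and $\delta=d_0^{-1/2}$. Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^{d_0}\subset\mathbb R^{d-1}$, with $\log|\mathcal N|=O(\sqrt d\log d)$. Let $q$ be the largest even integer at most $L_f^2/4$. Since $L_f\ge5$, we have $q\ge L_f$.

Set $\chi_0(v)=v$. For $1\le j\le\ell$ and large $d$, Johnson–Lindenstrauss gives points $\chi_j(v)\in\mathbb R^{d-1}$, $v\in\mathcal N$, of norm at most $2$, such that
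$$\|v^{\otimes q^j}-v'^{\otimes q^j}\|\le\|\chi_j(v)-\chi_j(v')\|\le2\|v^{\otimes q^j}-v'^{\otimes q^j}\|.\tag{6}$$
Let $x_j(v)=(j,\chi_j(v))\in\mathbb R^d$, and define $f(x_j(v))=x_{\min(j+1,\ell)}(v)$.

For unit vectors $x,x'$,
$$\|x^{\otimes q}-x'^{\otimes q}\|^2=2(1-\langle x,x'\rangle^q)\le q\|x-x'\|^2.$$
By (6), $f$ is therefore well defined and $2\sqrt q$-Lipschitz on each level $j$. Points on levels $j\ne j'$ are at least $|j-j'|$ apart, and their images are at most $|j-j'|+4\le5|j-j'|$ apart. So $f$ is $L_f$-Lipschitz. Extend it to $\mathbb R^d$ by Kirszbraun's theorem.

Let $s_0=(0,y)$, with $y$ uniform on the unit ball of $\mathbb R^{d_0}$. Condition on $\|y\|\ge1-\delta$, an event of probability at least $1/2$. The nearest net point $v_0$ is then within $2\delta$ of $y$. For $\ell\le t<\ell+\lceil H\rceil$,
$$\|s_t-x_\ell(v_0)\|\le\Delta:=2\delta L_f^{\ell+\lceil H\rceil}.$$
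Take $d$ large enough that $\Delta\le1/8$.

*Reward.* Put $k=q^\ell$, which is even. Let $\psi(x)=v^{\otimes k}$, where $x_\ell(v)$ is a nearest point to $x$ on level $\ell$. This point is within $2\|x-x_\ell(v_0)\|$ of $x_\ell(v_0)$. By (6),
$$\|\psi(x)-v_0^{\otimes k}\|\le2(\|x-s_t\|+\Delta).\tag{7}$$
If $\|x-s_t\|\le1/4$, it follows that $\|\psi(x)-\psi(s_t)\|\le1/2+4\Delta\le1$. So (4) holds for $s_t$ with $\alpha=1/4$.

To bound $\beta$, write $\psi(s_t)=v^{\otimes k}$. We have
$$\min_\pm\|v\pm v_0\|^2=2(1-|\langle v,v_0\rangle|)\le\|v^{\otimes k}-v_0^{\otimes k}\|^2.$$
By (7), one of $\pm v$ is within $2\Delta+2\delta\le3\Delta$ of $y$. So $|\langle v,v'\rangle|\le|\langle y,v'\rangle|+3\Delta$ for every unit vector $v'$. Borell's inequality gives
$$\beta^{1/(2k)}\le Ck\,d_0^{-1/2}+3\Delta=O(d^{-1/4}),$$
with a constant independent of $d$.

*Conclusion.* For large $d$, Lemma A.1 applies with $m=d$ to every $N\le d^{k/5}$. The side information is the state history and the policy's randomness. The prior is the same at all the times $t$ considered. Since $r\le0$ everywhere, the loss averaged over the prior is at least
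$$\frac12\cdot\frac1{64}\sum_{t=\ell}^{\ell+\lceil H\rceil-1}\gamma^t\ge\frac{\gamma^\ell H}{256}\ge\frac{\sqrt\varepsilon\,H}{256}.$$
The last step uses $\gamma\ge e^{-2/H}$. This exceeds $\varepsilon H$ when $\varepsilon<2^{-16}$. Since $k\ge L_f^\ell$, part i) follows.

**Part ii).** The states are i.i.d. with law $\rho$, and rewards from Lemma A.1 satisfy Assumption 2.3 with $L=1$. Borell's inequality and Paley–Zygmund give $\mathbb P(\|s\|\ge1/2)\ge p_0$ for a universal $p_0>0$. Condition on this event.

Put $\alpha=32\varepsilon/p_0$, and let $k$ be the largest even integer at most $\log(1/\alpha)/(36\alpha^2)$. Let $v(x)$ be a nearest point to $x/\|x\|$ in a $(1/d)$-net of the sphere of size at most $(3d)^d$, with $v(0)$ arbitrary. Set $\psi(x)=v(x)^{\otimes k}$.

Take $\varepsilon_0$ small. If $\|x-s\|\le\alpha$, then $\|v(x)-v(s)\|\le4\alpha+2/d\le6\alpha$. Hence
$$\langle\psi(x),\psi(s)\rangle\ge(1-18\alpha^2)^k\ge e^{-36k\alpha^2}\ge\alpha,$$
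which is (4).

For every unit vector $v'$, we have $|\langle v(s),v'\rangle|\le2|\langle s,v'\rangle|+1/d$. Before conditioning, $\mathbb E\langle s,v'\rangle^2=1/d$. Borell's inequality therefore gives $\beta^{1/(2k)}\le Ck/\sqrt d$. For $d\ge\varepsilon^{-9}$ and small $\varepsilon_0$, this is at most $d^{-1/4}/2$. So
$$(\alpha/32)^2\beta^{-1/2}\ge(\alpha/32)^22^kd^{k/4}\ge d^{k/4}.$$

If $N\le d^{k/4}$, Lemma A.1 applies at every time step, with $m=O(\varepsilon^{-2}d\log d)$. The loss averaged over the prior is at least $Hp_0\alpha/16=2\varepsilon H$. □

### A.7 Proof of Proposition 5.2

i) Let $f(s,a)=s$ and $\nu=\delta_0$. Let $\mathcal A$ be the unit ball of $\mathbb R^d$, let $\rho$ be uniform on it, and set $r(s,a)=-\|a-\Pi_{\mathcal A}s\|$. Then $Q^\star=r$.

Write $u=s/\|s\|$. An action $a$ in the convex hull of $a^1,\ldots,a^N$ satisfies
$$\|a-s\|\ge\|s\|-\max_i\langle u,a^i\rangle.$$
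The first term has mean $d/(d+1)$. The maximum has mean at most $\sqrt{2\log N/d}$.

In the remaining parts, $f\equiv0$ and $\nu=\rho$. Then $Q^\star$ equals $r$ plus a constant.

ii) Let $\rho$ be uniform on the unit ball, and let $\mathcal N$ be a $\frac14$-net of it of size at most $9^d$. Let $\mathcal A$ be the unit ball of $\mathbb R^{32d}$. Draw independent uniform unit vectors $\xi_v\in\mathcal A$, and set
$$r(s,a)=-\min\Big\{1,\ \min_{v\in\mathcal N}\big(\|s-v\|+\|a-\xi_v\|\big)\Big\}.$$
The expert plays $\xi_v$ for the nearest $v$, and earns at least $-1/4$ on the ball. The function $V^\star$ does not depend on $\xi$, so each query reveals only one $\xi_v$.

To earn more than $-1/2$, the learner needs a $v$ with $\|s-v\|<1/2$ and $\langle a,\xi_v\rangle>1/2$. A revealed $v$ qualifies with probability at most $N2^{-d}$. An unrevealed one qualifies with probability at most $9^de^{-4d}\le1/4$. If $N\le2^{d-2}$, the expected loss per step is at least $1/8$.

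iii) Let $\rho$ be uniform on a $\frac12$-separated set of $2^d$ points in the unit ball, which exists by a volume argument. Let $\mathcal A=[-1,1]$. With independent random signs $\xi_v$, set
$$r(s,a)=a\sum_v\xi_v\big(\tfrac14-\|s-v\|\big)_+.$$
The expert plays the sign of the sum, and $V^\star$ does not depend on $\xi$. Each query reveals at most one sign. At an unrevealed point, the expected loss is $1/4$. If $N\le2^{d-1}$, the expected loss per step is at least $1/8$.

iv) Let $h(s)$ be the distance from $s$ to the $N$ given states, truncated at $1$. Let $\mathcal A=[-1,1]$ and $r_\pm(s,a)=\pm a\,h(s)$. The two MDPs have the same $V^\star$, and the action $0$ is optimal at the given states in both.

A random action $a$ at $s$ loses $h(s)(1\mp\mathbb Ea)$, which is at least $h(s)$ for one of the two signs. Finally, $\rho(h<1/2)\le N2^{-d}$. □
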